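# Minimax model selection for high-dimensional linear regression with dependent observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ing (2020) obtained prediction rates for the orthogonal greedy algorithm (OGA), stopped by a high-dimensional Akaike criterion (HDAIC), under three sparsity conditions. Under fewer assumptions, we prove an oracle inequality for the same procedure that requires no sparsity class and settles his conjecture on vector responses. We then add a stepwise correction. Under a mild variance condition, it lowers the rate from $\log n\log p/n$ to $\log(np)/n$ for exponentially decaying coefficients, and from $k_0\log p/n$ to $k_0/n$ for $k_0$ strong coefficients. The new rates are minimax for $p\ge n$, and no rule for stopping OGA attains them in general. Under a mixing condition, the penalty constant can be chosen from the data at no cost in rate.

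## 1. Introduction

Forecasting with many candidate predictors requires choosing a small model from serially dependent data. The usual framework is
$$y_t=\sum_{j=1}^p\beta_jz_{tj}+\varepsilon_t,\qquad t=1,\dots,n, \tag{1.1}$$
where $\{(z_t,\varepsilon_t)\}$ is centered and stationary, $\mathrm E(z_{tj}\varepsilon_t)=0$, $\mathrm Ez_{tj}^2=1$, and $p$ may far exceed $n$. Basu and Michailidis (2015) and Wu and Wu (2016) analyze the Lasso for dependent data. Ing (2020) analyzes OGA+HDAIC for three kinds of coefficients. We keep his labels for his assumptions.

- *Polynomial decay* (A3): for some $\gamma\ge1$ and all $J$, $\sum_{j\in J}|\beta_j|\le C_\gamma(\sum_{j\in J}|\beta_j|^2)^{(\gamma-1)/(2\gamma-1)}$.
- *Exponential decay* (A4): $\max_j|\beta_j|\le M_0$ and, for all $J$, $\sum_{j\in J}|\beta_j|\le M_1\max_{j\in J}|\beta_j|$.
- *Strong sparsity*: only $k_0=o((n/\log p)^{1/3})$ coefficients are nonzero, and they are bounded away from zero.

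His main result, Theorem 3.1 of that paper, gives the respective prediction rates
$$\Big(\frac{\log p}{n}\Big)^{1-1/(2\gamma)},\qquad \frac{\log n\log p}{n},\qquad \frac{k_0\log p}{n}. \tag{1.2}$$
It assumes two concentration inequalities and a lower bound on the smallest eigenvalue of $\Gamma=\mathrm E(z_tz_t^\top)$. It also assumes (A5), which bounds the $\ell_1$ norm of the coefficients in the regression of any predictor on any small set of other predictors. The later analysis of Stankewitz (2024) retains these conditions and rates.

We improve this theorem in three ways.

1. OGA+HDAIC attains the best trade-off between approximation error and model size for arbitrary coefficients. Neither (A5) nor a minimum signal strength is needed, and a lower bound on sparse eigenvalues suffices. The response may be a vector of growing dimension.
2. After a stepwise correction, only the weak coefficients of the best approximation cost a logarithmic factor. This improves the last two rates in (1.2), and we give matching lower bounds.
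3. The penalty can be calibrated without knowing the strength of the dependence, the tails of the errors, or the eigenvalues of $\Gamma$.

Section 2 states the assumptions and bounds the error along the OGA path from above and below. Section 3.1 contains the main results, Section 3.2 relates them to earlier work, and Section 3.3 proves the main theorem. Section 4 concludes. The remaining proofs are in the Appendix.

## 2. Asymptotic Theory of OGA for Arbitrary Coefficients

### 2.1. Notation and assumptions

We allow $y_t,\varepsilon_t,\beta_j\in\mathbb R^d$, with $u\cdot v=u^\top v/d$ and $|u|^2=u\cdot u$. The model, including $p$ and $d$, may change with $n$. All procedures below are invariant under rescaling of the predictors, so their variances need not be known. "With high probability" means with probability tending to one.

Put $\hat\Gamma=n^{-1}\sum_tz_tz_t^\top$ and $\xi_j=n^{-1}\sum_tz_{tj}\varepsilon_t$. For $b,h\in(\mathbb R^d)^p$, write
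$$\langle b,h\rangle=\sum_jb_j\cdot h_j,\qquad \langle b,h\rangle_n=\sum_{i,j}\hat\Gamma_{ij}\,b_i\cdot h_j,\qquad \|h\|_\Gamma^2=\sum_{i,j}\Gamma_{ij}\,h_i\cdot h_j.$$
The first two forms define $\|h\|_2$ and $\|h\|_n$. Let $\|h\|_1=\sum_j|h_j|$, let $\|h\|_0$ count the nonzero $h_j$, and let $|h|_{(j)}$ be the $j$th largest of the $|h_i|$. The conditional mean squared prediction error of an estimator $\hat b$, per response coordinate, is $\|\hat b-\beta\|_\Gamma^2$.

Let $R(b)=n^{-1}\sum_t|y_t-\sum_jb_jz_{tj}|^2$. Let $\hat b(J)$ minimize $R$ among vectors supported on $J$, and put
$$\hat\sigma_J^2=R(\hat b(J)),\qquad g_j(J)=n^{-1}\sum_tz_{tj}\Big(y_t-\sum_i\hat b_i(J)z_{ti}\Big).$$
Then $g_j(J)=0$ for $j\in J$. Changing a single coefficient without refitting the others shows that
$$\hat\sigma_J^2-\hat\sigma^2_{J\cup\{j\}}\ge\frac{|g_j(J)|^2}{\hat\Gamma_{jj}},\qquad \hat\sigma^2_{J\setminus\{j\}}-\hat\sigma_J^2\le\hat\Gamma_{jj}|\hat b_j(J)|^2. \tag{2.1}$$
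An *OGA step* adds to $J$ an index $j\notin J$ maximizing $|g_j(J)|^2/\hat\Gamma_{jj}$. Starting from $\hat J_0=\emptyset$, these steps produce $\hat J_1\subset\dots\subset\hat J_K$, where $K=K_n\le p$.

Model size is charged through positive weights $\delta_j$. We assume throughout that
$$\delta_K^2\ge\frac1n,\qquad 0\le\delta_i^2-\delta_j^2\le\frac{\log(j/i)}n\ \ (i\le j\le K),\qquad K\to\infty,\qquad K\delta_K^2\to0. \tag{2.2}$$
The main choices are the *flat weights* $\delta_j^2=\delta^2=\log(pd)/n$ of Ing (2020) and the *sorted weights* $\delta_j^2=\log(ep/j)/n$. The latter go back to Birgé and Massart (2001) and Abramovich et al. (2006). Larger constant weights, as needed for heavy tails, are also allowed. With $\Delta(m)=\sum_{j\le m}\delta_j^2$, condition (2.2) gives
$$\sum_{j\le m}(\delta_j^2-\delta_m^2)\le\frac mn,\qquad m\delta_m^2\le\Delta(m)\le2m\delta_m^2,\qquad \delta_i^2\le\Big(1+\log\frac ji\Big)\delta_j^2\ \ (i\le j). \tag{2.3}$$

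None of the following assumptions involves $\beta$.

**(C1)** With high probability, $|\xi|_{(j)}\le c_1\delta_j$ for all $j\le K$.

**(C2)** $\max_j|\hat\Gamma_{jj}-1|=o_p(1)$. Moreover, there are constants $\lambda,\eta\in(0,1]$ and $\kappa>0$ such that, with high probability,
$$\lambda\|h\|_2^2\le\|h\|_n^2\quad\text{and}\quad\|h\|_\Gamma^2\le\kappa\|h\|_n^2\qquad\text{whenever }\|h\|_0\le(1+\eta)K.$$

**(C3)** $n^{-1}\sum_t|\varepsilon_t|^2\to\sigma^2>0$ in probability.

The faster rates also require the following variance bound.

**(C4)** $\max_j\mathrm E|\xi_j|^2=O(1/n)$.

Let $\phi(m)$ be the smallest eigenvalue among principal submatrices of $\Gamma$ of order at most $m$. The next two examples are verified in Appendix A.5.

**Example 1** (Ing's conditions). Take flat weights with $\delta\to0$, and $K=\lfloor\bar\delta/\delta\rfloor$. Ing's (A1) and (A2) state that, with high probability, every coordinate of every $\xi_j$ is at most $c_1\delta$ in absolute value and $\max_{i,j}|\hat\Gamma_{ij}-\Gamma_{ij}|\le c_2\delta$. His constants $\bar\delta$ and $\bar B$ satisfy
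$$0<1/\bar B<\liminf_n\phi(K)-c_2\bar\delta .$$
These conditions imply (C1), and (C2) with $\lambda=1/\bar B$. He also assumes (C3).

**Example 2** (Gaussian processes). Let $\{(z_t,\varepsilon_t)\}$ be Gaussian with $\mathrm E|\varepsilon_t|^2=\sigma^2$. Suppose that its coordinates have uniformly bounded spectral densities, as in the linear and ARX processes of Ing's Example 1. Then (C3) and (C4) hold. Condition (C1) holds for flat weights, and for sorted weights if $K=o(p)$.

Suppose also that $\liminf\phi(2K)>0$, and that the spectral density of $v^\top z_t$ is at most $Cv^\top\Gamma v$ whenever $\|v\|_0\le2K$. Then (C2) holds as long as $K\log(ep/K)=o(n)$.

### 2.2. Upper and lower bounds along the OGA path

Below, $b$ is a nonrandom comparison vector, and
$$T=\operatorname{supp}(b),\qquad k=\max(1,|T|),\qquad D=\|b-\beta\|_n.$$
Since $\mathrm ED^2=\|b-\beta\|_\Gamma^2$, we have $D=O_p(\|b-\beta\|_\Gamma)$.

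We need an auxiliary bound on the number of greedy steps. Bounds of this kind originate with Zhang (2011a); see also Livshitz and Temlyakov (2014). We include a proof of the form used here.

**Lemma 2.1.** *Let $m_*\ge8k/\lambda$. Suppose that $\max_j\hat\Gamma_{jj}\le2$, and that $\|h\|_n^2\ge\lambda\|h\|_2^2$ for all $h$ supported on $T\cup\hat J_{m_*}$. Then $\hat\sigma^2_{\hat J_{m_*}}\le R(b)$.*

**Proof.** Otherwise $e_m=\hat\sigma^2_{\hat J_m}-R(b)>0$ for all $m\le m_*$. Put $u_m=\sum_{j\notin\hat J_m}|b_j|$, $v_m=\sum_{j\notin\hat J_m}|b_j|^2$ and $\mu_m=\max_j|g_j(\hat J_m)|$. Expanding $R$ at $\hat b(\hat J_m)$ gives
$$e_m=2\langle g(\hat J_m),b\rangle-\|b-\hat b(\hat J_m)\|_n^2\le2\mu_mu_m-\lambda v_m .$$
By (2.1), $e_m-e_{m+1}\ge\mu_m^2/2$. Hence, for $m<m_*$,
$$\frac{u_m^2}{e_{m+1}+\lambda v_m}-\frac{u_m^2}{e_m+\lambda v_m}\ge\frac{u_m^2\mu_m^2}{2(e_m+\lambda v_m)^2}\ge\frac18 .$$
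If step $m+1$ selects an index outside $T$, then $u_m$ and $v_m$ do not change. If it selects $j\in T$, the Cauchy–Schwarz inequality gives
$$\frac{u_m^2}{e_{m+1}+\lambda v_m}=\frac{(u_{m+1}+|b_j|)^2}{e_{m+1}+\lambda v_{m+1}+\lambda|b_j|^2}\le\frac{u_{m+1}^2}{e_{m+1}+\lambda v_{m+1}}+\frac1\lambda .$$
Thus $P_m=u_m^2/(e_m+\lambda v_m)+|T\cap\hat J_m|/\lambda$ grows by at least $1/8$ at each step. Also $P_0>0$, because $e_0>0$ forces $u_0>0$. So $P_{m_*}>k/\lambda$. But $u_m^2\le|T\setminus\hat J_m|v_m$ implies $P_m\le k/\lambda$, a contradiction. □

**Theorem 2.1.** *Assume (C1), (C2) and $k\le\eta K$. Then*
$$\max_{8k/\lambda\le m\le K}\frac{\|\hat b(\hat J_m)-\beta\|_\Gamma^2}{\|b-\beta\|_\Gamma^2+\Delta(m)}=O_p(1).$$

**Proof.** Work on the events in (C1) and (C2). For $|J|\le K$ and $h=\hat b(J)-b$,
$$\hat\sigma_J^2-R(b)=\|h\|_n^2-2\langle\xi,h\rangle-2\langle\beta-b,h\rangle_n. \tag{2.4}$$
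Put $x^2=c_1^2\{\Delta(|J|)+\Delta(k)\}/\lambda$. Since $h$ is supported on $J\cup T$, we have $|\langle\xi,h\rangle|\le x\|h\|_n$. For any $\theta>1$,
$$2(x+D)\|h\|_n\le\theta^{-1}\|h\|_n^2+\theta^2x^2+\theta^2D^2/(\theta-1).$$
Therefore, simultaneously for all $|J|\le K$,
$$\hat\sigma_J^2\ge R(b)+\Big(1-\frac1\theta\Big)\|\hat b(J)-b\|_n^2-\frac{\theta^2c_1^2}{\lambda}\{\Delta(|J|)+\Delta(k)\}-\frac{\theta^2D^2}{\theta-1}. \tag{2.5}$$
Take $J=\hat J_m$ and $\theta=2$. With high probability, Lemma 2.1 gives $\|h\|_n^2\le C\{\Delta(m)+D^2\}$ for all $m$ in the stated range. The claim follows from $\|h\|_\Gamma^2\le\kappa\|h\|_n^2$. □

The logarithmic cost in $\Delta(m)$ cannot be avoided on the OGA path, even when every nonzero coefficient is large.

**Theorem 2.2.** *Let $1\le G\le\sqrt n$ and $\alpha_1,\dots,\alpha_G\ge21(\log n/n)^{1/2}$. There is a model (1.1) with $d=1$, $p/n\to1$ and i.i.d. $N(0,1)$ errors independent of the predictors, with the following properties. It satisfies (A1), (A2), (A5) and $\lambda_{\min}(\Gamma)\ge9/25$. Its nonzero coefficients are $\alpha_1,\dots,\alpha_G$, each repeated seven times. With high probability,*
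$$\min_{0\le m\le p}\|\hat b(\hat J_m)-\beta\|_\Gamma^2\ge\frac{G\log p}{12n}.$$

The proof is in Appendix A.4. With $\alpha_l=2^{-l}$ and $G=\lfloor(\log_2n)/3\rfloor$, condition (A4) holds and the lower bound has order $\log n\log p/n$. With $\alpha_l=1$, it has order $k_0\log p/n$. To improve (1.2), one must therefore leave the OGA path.

## 3. Analysis of OGA+HDAIC and Its Stepwise Correction

### 3.1. Error bounds

Let $\hat J$ minimize
$$\mathrm{HDAIC}(J)=\{1+s_a\Delta(|J|)\}\hat\sigma_J^2$$
over $\hat J_1,\dots,\hat J_K$, and put $\hat b=\hat b(\hat J)$ and $\hat\sigma^2=\hat\sigma^2_{\hat J}$. With flat weights this is exactly Ing's procedure, or its multivariate version if $d>1$.

The *stepwise correction* uses the thresholds $\tau_j^2=s_a\hat\sigma^2\delta_j^2$. Start from $J=\hat J$ and repeat the following, with $m=|J|$.

1. If $\hat\sigma^2_{J\setminus\{j\}}-\hat\sigma_J^2\le\tau_m^2$ for some $j\in J$, delete one such $j$.
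2. Otherwise, if $m<K$ and an OGA step lowers $\hat\sigma_J^2$ by at least $3\tau_{m+1}^2$, take that step.
3. If neither move applies, stop.

Call the final set $\tilde J$, and put $\tilde b=\hat b(\tilde J)$. If $\hat\sigma=0$, take $\tilde J=\hat J$. The idea of unequal thresholds for the two moves comes from the forward–backward algorithm of Zhang (2011b).

Each move lowers
$$Q(J)=\hat\sigma_J^2+2s_a\hat\sigma^2\Delta(|J|)$$
by at least $\tau_K^2\ge s_a\hat\sigma^2/n$. Hence there are at most $n\{s_a^{-1}+2\Delta(K)\}=O(n)$ moves, whatever the data.

**Theorem 3.1.** *Assume (C1)–(C3) and $s_a>c_1^2/(\lambda\sigma^2)$. There are constants $c_0,A>0$, depending only on $c_1,\lambda,\eta,\sigma,s_a$, with the following property. Let $\beta$ be arbitrary, and let $b$ be any nonrandom sequence with $k=\max(1,\|b\|_0)\le c_0K$ and $\|b-\beta\|_\Gamma\to0$.*

*(a) Both estimators satisfy*
$$\|\hat b-\beta\|_\Gamma^2+\|\tilde b-\beta\|_\Gamma^2=O_p\big(\|b-\beta\|_\Gamma^2+k\delta_k^2\big). \tag{3.1}$$

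*(b) If also (C4) holds and $s_a>c_1^2/(\lambda^2\sigma^2)$, then*
$$\|\tilde b-\beta\|_\Gamma^2=O_p\Big(\|b-\beta\|_\Gamma^2+\frac kn+w\delta_k^2\Big),\qquad w=\#\{j:0<|b_j|\le A\delta_k\}. \tag{3.2}$$

**Corollary 3.1.** *Take flat weights $\delta^2=\log(pd)/n$ with $\liminf K\delta>0$. The prediction errors have the following orders in probability.*

| Coefficients | $\hat b$, under the conditions of (a) | $\tilde b$, under the conditions of (b) |
|---|---|---|
| (A3) | $\delta^{2-1/\gamma}$ | $\delta^{2-1/\gamma}$ |
| (A4) | $\log n\log(pd)/n$ | $\log(npd)/n$ |
| $k_0$ nonzero, $1\le k_0\le c_0K$ | $k_0\log(pd)/n$ | $\{k_0+w_0\log(pd)\}/n$ |

*Here $w_0$ is the number of $j$ with $0<|\beta_j|\le A\delta$.*

**Remark 1.** Ing requires $s_a>2\bar B(c_1^2+c_2^2)/\sigma^2$. By Example 1, part (a) requires only $s_a>\bar Bc_1^2/\sigma^2$. For $d=1$, the middle column therefore contains all of his Theorem 3.1. For $d>1$, it gives the three rates conjectured in his Remark 3. Under his minimum signal condition, $w_0=0$ for large $n$.

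We next show that (3.2) describes the minimax error for any prescribed decay of the coefficients. Take $d=1$ and sorted weights. For $a_1\ge\dots\ge a_p\ge0$ and $x>0$, define
$$\Theta(a)=\{\beta:a_j\le|\beta|_{(j)}\le2a_j\text{ for all }j\},$$
$$k_x=\max\{j:a_j>x\delta_j\},\qquad \varrho_x(a)=\frac{k_x}n+\sum_{j>k_x}a_j^2,$$
where $\max\emptyset=0$.

**Theorem 3.2.** *(a) Assume the conditions of Theorem 3.1(b), $\lambda_{\max}(\Gamma)=O(1)$, $1\le k_A\le c_0K$ and $\varrho_A(a)\to0$. Then $\|\tilde b-\beta\|_\Gamma^2=O_p(\varrho_A(a))$ uniformly over $\beta\in\Theta(a)$.*

*(b) Fix any stationary law of the predictors with $\lambda_{\min}(\Gamma)\ge\lambda_1>0$. Let the errors be i.i.d. $N(0,\sigma^2)$ and independent of the predictors. Put $c=\sigma/8$. There is $c'=c'(\sigma,\lambda_1)>0$ such that, for all $n$, $p$ and $a$ with $k_c\ge1$, every estimator $\check\beta$ satisfies*
$$\sup_{\beta\in\Theta(a)}P_\beta\big\{\|\check\beta-\beta\|_\Gamma^2\ge c'\varrho_c(a)\big\}\ge\frac12 .$$

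The two bounds use different constants in the threshold. Passing from $c$ to $A$ amounts to rescaling the sample size by a fixed factor.

Finally, we remove the condition on $s_a$. Let $n'=\lfloor n/3\rfloor$. For $1\le i\le\log_2n$, compute the corrected estimator $\tilde b^{(i)}$ from the first $n'$ observations, with $s_a=2^i$. Let $R'$ be the analogue of $R$ for the last $n'$ observations, and choose
$$\hat\imath=\arg\min_i\{R'(\tilde b^{(i)})+i^2/n\}.$$
This is hold-out selection, as in Wegkamp (2003), with a small penalty on the index.

**(C5)** The total variation distance between the joint law of the two blocks of $(z_t,\varepsilon_t)$ and the product of their marginal laws tends to zero. Moreover, $\mathrm E\langle\xi,h\rangle^2\le C\|h\|_\Gamma^2/n$ for all nonrandom $h$.

The first requirement holds if the absolute regularity coefficient at lag $n'$ tends to zero, at any rate. The second holds, for instance, with predictable regressors and martingale difference errors of bounded conditional variance. It also holds if $d=1$ and the errors are independent of the regressors with uniformly absolutely summable autocovariances.

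**Theorem 3.3.** *Assume (C1)–(C5) for samples of size $n'$. Then $\tilde b^{(\hat\imath)}$ satisfies (3.2), with $c_0$ and $A$ depending only on $c_1,\lambda,\eta,\sigma$.*

*Suppose instead that flat weights are used, but that (2.2) and (C1) hold with $\omega_n\delta^2$ in place of $\delta^2$, for an unknown $\omega_n\ge1$. Then (3.2) holds with the same replacement and an additional term $(\log\omega_n)^2/n$.*

**Remark 2.** For broader classes of time series, Ing (2020, Section 2.2) needs $\omega_n=(\log p)^{\bar c}$. He notes that the matching change to HDAIC is impractical because $\bar c$ is unknown. Theorem 3.3 calibrates the penalty to $\bar c$ at an additional cost of order $(\log\log p)^2/n$.

### 3.2. Comparisons with earlier results

Ing (2020) argues that the rates (1.2) are optimal by comparing them with the minimum over $m\le K$ of the best $m$-term approximation error plus $m\log p/n$. Theorem 3.1(a) attains this benchmark, over $m\le c_0K$, whenever it tends to zero. However, $m\log p/n$ is only an upper bound for the variance of a selected model, and part (b) improves on the benchmark.

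For $d=1$, $p\ge n$ and $\log p=o(n)$, Theorem 3.2(b) shows that the corrected rates are minimax.

- For $a_j=e^{-j}$, the class $\Theta(a)$ satisfies (A4). Moreover, $\varrho_c\ge a_{k_c+1}^2\ge(c\delta_{k_c}/e)^2\asymp\log(np)/n$.
- For $a_j=1\{j\le k_0\}$, we have $\varrho_c=k_0/n$ for large $n$.
- For $a_j=j^{-\gamma}$ with $\gamma>1$, the class satisfies (A3) by Lemma A1.2 of Ing (2020). Here $k_c\asymp(n/\log p)^{1/(2\gamma)}$ and $\varrho_c\asymp(\log p/n)^{1-1/(2\gamma)}$.
- For $\gamma=1$, put $r=\lceil(n/\log p)^{1/2}\rceil$, $a_1=1$, $a_2=\dots=a_r=c\delta_r$, and $a_j=0$ for $j>r$. Then $\|a\|_1=O(1)$ and $\varrho_c\asymp(\log p/n)^{1/2}$.

The last two bounds agree with the known rates for $\ell_q$ balls (Raskutti et al., 2011).

Among other results on forward selection, Stankewitz (2024) proves an oracle inequality for independent data. It concerns the empirical risk and compares the stopped estimator with the other points of the same path. The comparison in (3.1) is with all sparse vectors. Kozbur (2020) obtains the rate $k_0\log p/n$ for thresholded forward regression from minimal sparse eigenvalues. Ing and Lai (2011) use a trimming step to obtain selection consistency for independent data under a minimum signal condition. For the Lasso and Slope, the oracle inequalities of Bellec et al. (2018) charge $\log(ep/k)/n$ for every coefficient.

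It is known that strong coefficients need not cost a logarithm in exactly sparse models with independent errors. Zhang (2011b) and Liu et al. (2014) obtain the rate $(k_0+w_0\log p)/n$ for forward–backward selection. Feng and Zhang (2019) replace $\log p$ by $\log(p/k_0)$ using sorted concave penalties. Ndaoud (2020) finds the sharp transition between the two regimes under a restricted isometry condition. Step 3 of our proof follows the local optimality arguments of this literature.

Bound (3.2) recovers these rates when $b=\beta$. It also covers coefficients that are not sparse, serial dependence, and regressors that depend on past errors. In Liu et al. (2014), the threshold must dominate the correlations between the predictors and the residual of the target, and the size of the selected model is controlled through an upper sparse eigenvalue. Here one threshold serves every $b$, the approximation error enters only through its variance, and no upper sparse eigenvalue appears.

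### 3.3. Proof of Theorem 3.1

All inequalities below hold with high probability. The constants $C,C_1,C_2,C_3$ depend only on $c_1,\lambda,\sigma,s_a$. In particular, they do not depend on $c_0$ or $A$.

*Step 1: a global bound.* Require $c_0\le\min(\eta,\lambda/9)$ and put $m_*=\lceil8k/\lambda\rceil\le K$. Since the weights are nonincreasing, $\Delta(m_*)\le9\Delta(k)/\lambda$. Lemma 2.1 and the definition of $\hat J$ give
$$\{1+s_a\Delta(|\hat J|)\}\hat\sigma^2\le\{1+9s_a\Delta(k)/\lambda\}R(b). \tag{3.3}$$
By (C3) and $D=o_p(1)$, we have $R(b)\to\sigma^2$ in probability. Since $\Delta(K)\to0$, inequalities (2.5) and (3.3) then imply $\hat\sigma^2\to\sigma^2$ in probability.

Fix $\theta>1$ and $\nu$ with $\theta^2c_1^2/\lambda<\nu<s_a\sigma^2$. We may assume that $s_a\hat\sigma^2\ge\nu$ and $\max\{\hat\sigma^2,R(b)\}\le2\sigma^2$. By (3.3), the set $J=\hat J$ satisfies
$$\hat\sigma_J^2+\nu\Delta(|J|)\le R(b)+C\{\Delta(k)+D^2\}. \tag{3.4}$$
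By (2.5) and (2.3), any $J$ with $|J|\le K$ that satisfies (3.4) also satisfies
$$\|\hat b(J)-b\|_n^2+\Delta(|J|)\le C_1(k\delta_k^2+D^2). \tag{3.5}$$
Using (3.4) and (3.5) for $\hat J$, we obtain
$$\hat\sigma^2_{\tilde J}+\nu\Delta(|\tilde J|)\le Q(\tilde J)\le Q(\hat J)\le R(b)+C\{\Delta(k)+D^2\}$$
with a larger $C$. After enlarging $C_1$, inequality (3.5) therefore holds for both $\hat J$ and $\tilde J$. Part (a) follows from (C2) and $D=O_p(\|b-\beta\|_\Gamma)$.

*Step 2: the size of the corrected model.* Put $m=|\tilde J|$ and $h=\tilde b-b$. On the event $k\delta_k^2\le D^2+4w\delta_k^2$, inequality (3.5) already gives the bound in (3.2). We may therefore assume that $D^2<k\delta_k^2$ and $w<k/4$. Then
$$\lambda\|h\|_2^2+\Delta(m)\le2C_1k\delta_k^2. \tag{3.6}$$
If $m\ge k$, then (2.3) and (3.6) yield $m/k\le2C_1\{1+\log(m/k)\}$. Hence $m\le C_2k$ for some $C_2\ge1$. Require $c_0<1/C_2$, so that $m<K$.

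Suppose that $m+1<k/2$. Then $\tilde J$ omits more than $k/4$ indices with $|b_j|>A\delta_k$, so $\|h\|_2^2>A^2k\delta_k^2/4$. This contradicts (3.6) once $A^2\ge8C_1/\lambda$. Thus $m+1\ge k/2$, and (2.3) gives $\delta_{m+1}^2\le2\delta_k^2$.

*Step 3: a local bound.* Write $g=g(\tilde J)$. Since $m<K$ and no addition is possible, (2.1) gives
$$|g_j|\le(3\hat\Gamma_{jj})^{1/2}\tau_{m+1}\le C_3\delta_k\qquad(j\notin\tilde J). \tag{3.7}$$
Choose $\rho\in(0,1)$ with $s_a\sigma^2>c_1^2/(\rho\lambda)^2$. Since no deletion is possible, (2.1) gives $\hat\Gamma_{jj}|\tilde b_j|^2>\tau_m^2$ for $j\in\tilde J$. Because $\hat\sigma^2\to\sigma^2$ and $\max_j\hat\Gamma_{jj}\to1$, it follows that
$$c_1\delta_m\le\rho\lambda|\tilde b_j|\qquad(j\in\tilde J). \tag{3.8}$$

Now $g=\xi+\hat\Gamma(\beta-\tilde b)$, and $g$ vanishes on $\tilde J$. Taking the inner product with $h$ gives
$$\|h\|_n^2=\langle\beta-b,h\rangle_n+\sum_{j\in T}\xi_j\cdot h_j+\sum_{j\in\tilde J\setminus T}\xi_j\cdot h_j-\sum_{j\in T\setminus\tilde J}g_j\cdot h_j. \tag{3.9}$$
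The first two terms are at most $D\|h\|_n$ and $(\sum_{j\in T}|\xi_j|^2)^{1/2}\|h\|_2$.

The third term vanishes if $m=0$. Otherwise put $\zeta_j=(|\xi_j|-c_1\delta_m)_+$. By (C1) and (2.3),
$$\sum_j\zeta_j^2\le c_1^2\sum_{j\le m}(\delta_j-\delta_m)^2\le c_1^2\sum_{j\le m}(\delta_j^2-\delta_m^2)\le\frac{c_1^2m}n .$$
On $\tilde J\setminus T$ we have $h_j=\tilde b_j$, so (3.8) gives $|\xi_j|\le\zeta_j+\rho\lambda|h_j|$. The third term is therefore at most
$$c_1(C_2k/n)^{1/2}\|h\|_2+\rho\lambda\sum_{j\in\tilde J\setminus T}|h_j|^2 .$$

On $T\setminus\tilde J$ we have $h_j=-b_j$. Require $A\ge C_3/(\rho\lambda)$. By (3.7), $|g_j|\le\rho\lambda|h_j|$ for all but at most $w$ of these indices. The fourth term is therefore at most
$$C_3\delta_k\sqrt w\,\|h\|_2+\rho\lambda\sum_{j\in T\setminus\tilde J}|h_j|^2 .$$

The last two index sets are disjoint, and $\lambda\|h\|_2^2\le\|h\|_n^2$. Substitution in (3.9) gives
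$$(1-\rho)\|h\|_n\le D+\lambda^{-1/2}\Big\{\Big(\sum_{j\in T}|\xi_j|^2\Big)^{1/2}+c_1\Big(\frac{C_2k}n\Big)^{1/2}+C_3\delta_k\sqrt w\Big\}.$$
Since $T$ is nonrandom, (C4) gives $\sum_{j\in T}|\xi_j|^2=O_p(k/n)$. Finally, $\|\tilde b-\beta\|_\Gamma\le\kappa^{1/2}\|h\|_n+\|b-\beta\|_\Gamma$, which proves (3.2). □

## 4. Conclusions

OGA+HDAIC adapts to arbitrary coefficients under a lower bound on sparse eigenvalues. Its path can nevertheless contain variables chosen for their correlation with the noise, and no stopping rule removes their cost. The stepwise correction does remove it, and attains the minimax rate in each of Ing's three classes.

Our bounds hold in probability and up to constant factors. The cap $K$ must still be small enough for (C2) to hold. Choosing $K$ from the data, and finding the exact constants under serial dependence, remain open.

## Appendix

### A.1. Proof of Corollary 3.1

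For $k_0$ nonzero coefficients, take $b=\beta$.

For the other cases we use Maurey's sampling argument (Pisier, 1981). Given $v\ne0$, draw $j$ with probability $|v_j|/\|v\|_1$, and form the vector whose only nonzero entry is $\|v\|_1v_j/|v_j|$ in position $j$. This vector has mean $v$ and $\Gamma$-norm $\|v\|_1$. Averaging $r$ independent copies shows that some $v'$ satisfies
$$\operatorname{supp}(v')\subseteq\operatorname{supp}(v),\qquad\|v'\|_0\le r,\qquad\|v'-v\|_\Gamma^2\le\|v\|_1^2/r .$$
Under (A3) with $\gamma=1$, apply this to $v=\beta$ with $r=\lfloor\min(c_0K,1/\delta)\rfloor$. Then (3.1) gives the rate $\delta$.

In the remaining cases, let $S=\{j:|\beta_j|>A\delta\}$ and $u(x)=\sum_{j:|\beta_j|\le x}|\beta_j|$. Keep $\beta$ on $S$ and approximate the rest as above. This gives $b$ with
$$k\le|S|+r,\qquad w\le r,\qquad\|b-\beta\|_\Gamma^2\le u(A\delta)^2/r .$$
At most $2u(x)/x$ of the $|\beta_j|$ lie in $(x/2,x]$. We bound $|S|$ by summing this count over $x=2^iA\delta$, $i\ge1$.

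Under (A3) with $\gamma>1$, we have $u(x)\le C_\gamma\{xu(x)\}^{(\gamma-1)/(2\gamma-1)}$, and so $u(x)\le Cx^{1-1/\gamma}$. Hence $|S|=O(\delta^{-1/\gamma})$. Take $r=\lceil\delta^{-1/\gamma}\rceil$.

Under (A4), we have $u(x)\le M_1x$ and $\max_j|\beta_j|\le M_0$. Hence $|S|=O(\log(1/\delta))=O(\log n)$. Take $r=1$.

In both cases $k=o(1/\delta)=o(K)$, and (3.1) and (3.2) give the stated rates. □

### A.2. Proof of Theorem 3.2

For (a), take any sequence $\beta\in\Theta(a)$, and let $b$ retain its $k_A$ largest entries. Then $w=0$ and $\|b-\beta\|_\Gamma^2\le4\lambda_{\max}(\Gamma)\sum_{j>k_A}a_j^2$. Apply (3.2). The bound is uniform because the sequence was arbitrary.

For (b), write $k=k_c$ and $V=\sum_{j>k}a_j^2$. It suffices to bound the $\ell_2$ loss. Let $\Pi$ be a prior on $\Theta(a)$ with mean $\bar\beta$ and uncorrelated coordinates. The Kullback–Leibler divergence of the joint law of $\beta$ and the data from $\Pi\otimes P_{\bar\beta}$ is
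$$I=\frac{n\,\mathrm E\|\beta-\bar\beta\|_\Gamma^2}{2\sigma^2}=\frac{n\,\mathrm E\|\beta-\bar\beta\|_2^2}{2\sigma^2}.$$
The data processing inequality gives Fano's bound
$$P(\|\check\beta-\beta\|_2^2\le x)\le\frac{I+\log2}{-\log\sup_v\Pi(\|\beta-v\|_2^2\le x)}. \tag{A.1}$$

*Case 1: $V<\sigma^2k/n$.* Let $\beta_j$, $j\le k$, be independent and uniform on $[a_j,a_j+c/\sqrt n]$, and let $\beta_j=a_j$ for $j>k$. This prior is supported on $\Theta(a)$ because $a_k>c/\sqrt n$. Also $I\le k$.

A ball of radius $\sqrt{\epsilon k}$ in $\mathbb R^k$ has volume at most $(2\pi e\epsilon)^{k/2}$. With $\epsilon=e^{-9}/(2\pi)$ and $x=\epsilon c^2k/n$, the right side of (A.1) is at most $(k+\log2)/(4k)<1/2$. Since $\varrho_c\le(1+\sigma^2)k/n$, the claim follows.

*Case 2: $V\ge\sigma^2k/n$.* Let $\beta_j=a_j$ for $j\le k$. Place $a_{k+1},\dots,a_p$ in the remaining positions in uniformly random order, with independent random signs. Then $I=nV/(2\sigma^2)$.

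Put $L=8n/\sigma^2$. For $j>k$ we have $La_j^2\le\frac18\log(ep/j)$. This bound decreases in $j$, so
$$\frac1{p-k}\sum_{j>k}2La_j^2e^{La_j^2}\le\frac14\int_0^1\log(e/s)\,(e/s)^{1/8}ds=\frac{e^{1/8}}4\Big(\frac87+\frac{64}{49}\Big)<1 .$$
Comparing the coefficients of $y^{2r}$ and using $\binom{2r}r\ge4^r/(2r)$ shows that
$$\cosh(2sy)-1\le2s^2e^{s^2}(e^{y^2}-1).$$
Together, these two inequalities give $\mathrm E\cosh(2L|\beta_j|v_j)\le e^{Lv_j^2}$ for all $j>k$ and all real $v_j$.

The coordinates of a uniformly permuted vector are negatively associated. In particular, the mean of a product of nonnegative nondecreasing functions of distinct coordinates is at most the product of their means (Joag-Dev and Proschan, 1983). Averaging first over the signs, we get
$$\mathrm E\exp\Big\{LV-L\sum_{j>k}(\beta_j-v_j)^2\Big\}=\mathrm E\prod_{j>k}e^{-Lv_j^2}\cosh(2L|\beta_j|v_j)\le1 .$$
Thus $\Pi(\|\beta-v\|_2^2\le V/2)\le e^{-4nV/\sigma^2}$ for every $v$. With $x=V/2$, the right side of (A.1) is at most $1/8+(\log2)/4<1/2$. Since $\varrho_c\le(1+\sigma^{-2})V$, the claim follows. □

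### A.3. Proof of Theorem 3.3

By (C5), we may treat the two blocks as independent. Set $\omega_n=1$ for the first assertion. For the second, round $\omega_n$ up to a power of two, which changes only constants.

Fix a power of two $s\ge2$ exceeding $c_1^2/(\lambda\sigma)^2$, and put $i_0=\log_2(s\omega_n)$. By (2.2), $\omega_n=o(n)$, so $i_0$ is eventually on the grid. Candidate $i_0$ is the corrected estimator with squared weights $\omega_n\delta_j^2$ and $s_a=s$. Theorem 3.1(b) therefore applies to it.

Use primes for quantities computed on the last block. Put $h_i=\tilde b^{(i)}-b$ and $U_i=|\langle\xi',h_i\rangle|/\|h_i\|_\Gamma$, with $0/0=0$. Conditioning on the first block gives $\mathrm EU_i^2\le C/n$. The expansion in (2.4) and condition (C2) show that, with high probability, for all $i$,
$$\big|R'(\tilde b^{(i)})-R'(b)-\|h_i\|'^{\,2}\big|\le2(\kappa^{1/2}U_i+D')\|h_i\|'\le\tfrac12\|h_i\|'^{\,2}+4\kappa U_i^2+4D'^2 .$$
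The definition of $\hat\imath$ then yields
$$\tfrac12\|h_{\hat\imath}\|'^{\,2}\le\tfrac32\|h_{i_0}\|'^{\,2}+8D'^2+4\kappa U_{i_0}^2+\frac{i_0^2}n+\max_i\Big(4\kappa U_i^2-\frac{i^2}n\Big)_+ .$$
The last term exceeds $x/n$ with probability at most $\sum_{i\ge1}4\kappa C/(i^2+x)$, which tends to zero as $x\to\infty$. It is thus $O_p(1/n)$, as is $U_{i_0}^2$. Markov's inequality, conditionally on the first block, gives $\|h_{i_0}\|'=O_p(\|h_{i_0}\|_\Gamma)$ and $D'=O_p(\|b-\beta\|_\Gamma)$. Both assertions now follow from $\|h_{\hat\imath}\|_\Gamma^2\le\kappa\|h_{\hat\imath}\|'^{\,2}$. □

### A.4. Proof of Theorem 2.2

Equip $\mathbb R^n$ with the inner product $(u,v)=u^\top v/n$, and put $q=\lfloor n/G\rfloor-8$. Choose orthonormal vectors $F_l$ and $E_{li}$, for $l\le G$ and $i\le q+7$. Block $l$ of the design consists of

- seven columns $\frac35F_l+\frac45E_{li}$, $i\le7$, each with coefficient $\alpha_l$;
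- $q$ columns $\frac45F_l+\frac35E_{li}$, $i>7$, each with coefficient zero.

Thus $n-2G\le p\le n$. Repeat the rows periodically, apply a uniform random cyclic shift, and multiply all rows by one independent random sign. The resulting process is centered and stationary, and $\hat\Gamma=\Gamma$. The shift and the sign preserve orthonormality, and we condition on them.

Each diagonal block of $\Gamma$ has the form $\Lambda+\ell\ell^\top$, with $\Lambda$ diagonal, $\Lambda_{ii}\ge9/25$ and $\ell_i\in\{3/5,4/5\}$. Hence $\lambda_{\min}(\Gamma)\ge9/25$. The regression of column $i$ on a set $J$ of other columns in its block has coefficients
$$\frac{\ell_i\Lambda_J^{-1}\ell_J}{1+\ell_J^\top\Lambda_J^{-1}\ell_J},$$
whose $\ell_1$ norm is at most $4/3$. Different blocks are orthogonal, so (A5) holds. Condition (A2) is trivial. Condition (A1) holds because $\max_j|\xi_j|\le2(\log p/n)^{1/2}$ with high probability.

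Until OGA enters block $l$, the inner product of the residual with a column $j$ of that block is $79\alpha_l/25+\xi_j$ if $\beta_j\neq0$, and $84\alpha_l/25+\xi_j$ if $\beta_j=0$. The gap $\alpha_l/5$ exceeds $2\max_j|\xi_j|$. The first column selected from the block is therefore the irrelevant one with the largest $\xi_j$. For this column,
$$\xi_j=\tfrac45N_l+\tfrac35W_l,\qquad N_l=(F_l,\varepsilon),\qquad W_l=\max_{i>7}(E_{li},\varepsilon).$$
Since $q\ge\sqrt n-9$, we have
$$P\Big\{\min_lW_l<\Big(\frac{\log n}{2n}\Big)^{1/2}\Big\}\le G\exp\Big[-q\Big\{1-\Phi\Big(\sqrt{(\log n)/2}\Big)\Big\}\Big]\to0,$$
where $\Phi$ is the standard normal distribution function. With high probability, each of these first columns thus satisfies $\xi_j^2\ge\frac9{50}W_l^2-N_l^2\ge0.09\log n/n-N_l^2$.

Because $\hat\Gamma=\Gamma$, the prediction error is a sum over blocks. Each block contributes its squared bias plus the squared norm of the projection of $\varepsilon$ on its selected columns. A block not yet entered contributes at least $\alpha_l^2$. A block already entered contributes at least the value $\xi_j^2$ above. For every $m$, the error is therefore at least $0.09\,G\log n/n-\sum_lN_l^2$. Since $\sum_lN_l^2=O_p(G/n)$, the theorem follows. □

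### A.5. Verification of Examples 1 and 2

It suffices to check the inequalities in (C2) for $d=1$, since they can be summed over response coordinates.

*Example 1.* Condition (C1) is immediate. Let $v$ be a unit vector with $s\in(K,(1+\eta)K]$ nonzero entries. Restrict it to a uniformly random $K$-subset of its support and take the expected squared $\Gamma$-norm. This gives
$$1+\frac{K-1}{s-1}(\|v\|_\Gamma^2-1)\ge\phi(K).$$
Hence $\phi((1+\eta)K)\ge\phi(K)-2\eta$. On the event in (A2), every $h$ with $\|h\|_0\le(1+\eta)K$ satisfies
$$\big|\|h\|_n^2-\|h\|_\Gamma^2\big|\le c_2\delta\|h\|_1^2\le(1+\eta)c_2\bar\delta\|h\|_2^2 .$$
For small $\eta$, (C2) follows with $\lambda=1/\bar B$ and $\kappa=1+2\bar Bc_2\bar\delta$.

*Example 2.* Let $X$ be a centered Gaussian vector in $\mathbb R^n$ whose covariance matrix has bounded operator norm. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives, for some $c''>0$,
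$$P(|X^\top X-\mathrm EX^\top X|>nx)\le2\exp\{-c''n\min(x^2,x)\}. \tag{A.2}$$
Apply this to the sum and the difference of a predictor and an error coordinate. Integrating the tail and using Minkowski's inequality over the $d$ coordinates gives
$$(\mathrm E|\xi_i|^r)^{1/r}\le C_0(r/n)^{1/2},\qquad2\le r\le n .$$
This proves (C4). The same argument applied to the errors proves (C3).

Now take sorted weights and $r=2\log(ep/j)$. Markov's inequality gives $P(|\xi_i|>\sqrt2eC_0\delta_j)\le(j/p)^2$. Applying it again to the number of such $i$ gives
$$P(|\xi|_{(j)}>\sqrt2eC_0\delta_j)\le j/p .$$
The case $j=1$ yields (C1) for flat weights. Summing over the powers of two up to $K$ gives a total probability of at most $2K/p$. By (2.3), (C1) then holds for sorted weights with $c_1=2eC_0$.

For (C2), take a $1/4$-net, with at most $9^{2K}$ points, of the unit $\Gamma$-sphere on each support of size $\min(2K,p)$. By (A.2) and $K\log(ep/K)=o(n)$, with high probability all net points satisfy $|\|v\|_n^2-1|\le1/4$. It follows that $\|h\|_n^2\ge\frac12\|h\|_\Gamma^2\ge\frac12\phi(2K)\|h\|_2^2$ whenever $\|h\|_0\le2K$. The condition on the diagonal follows from (A.2) and $\log p=o(n)$. □
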